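\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\begin{frontmatter}

\title{A Harnack inequality for sign-changing solutions of analytic parabolic
equations and observability on lattice points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Harnack inequality, with suprema on both sides, for real solutions of
arbitrary sign of second order parabolic equations whose coefficients are
analytic in space. The logarithm of the constant is at most a multiple of the
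inverse waiting time plus the time integral of the squared nodal volume. Both
terms are of optimal order. It follows that a real solution of the heat equation
in $\R^d$ with a uniformly analytic potential is observable, at a single time, on
every lattice of mesh at most $c/(D+1/r)$. Here $D$ is the density of its nodal
set at a scale $r\le1$ during an earlier time window of length $r^2$. The
dependence on $D$ is optimal. As applications, null controls and rapidly
stabilizing controls are shown to force large nodal sets away from the actuators.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is concerned with observing a real solution of
\begin{equation}\label{heat}
\begin{cases}
\partial_t u=(\Delta+V(x))u, & (t,x)\in\R^+\times\R^d,\\
u(0,\cdot)=u_0\in L^2(\R^d),
\end{cases}
\end{equation}
at countably many points. Here $d\ge1$, and $\|\cdot\|$ will denote the norm of
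$L^2(\R^d)$. Let first $V=0$. The usual observability inequality holds from a
measurable set exactly when that set is thick \cite{EV,WWZZ}, which rules out the
lattices $\Z^d/N$. What survives on a lattice is an estimate with a remainder. By
\cite{WWZ}, in the form quoted in \cite{WZZ}, if $0<\varepsilon<1$ and
$N\ge\sqrt{t^{-1}\ln(C/\varepsilon)}$, then
\begin{equation}\label{eps}
\|u(t)\|^2\le 2N^{-d}\sum_{n\in\Z^d}|u(t,n/N)|^2+\varepsilon\|u_0\|^2 .
\end{equation}

M. Wang, C. Zhang and L. Zhang \cite{WZZ} asked for which solutions the last term
can be dropped. They constructed a solution which contains the factor
$\sin(\pi Nx_1)$ at time $t$, and so vanishes on the lattice. They also proved
observability on $\Z^d$ with no remainder when $u_0$ has one sign, even for
potentials that are only uniformly locally in $L^p$, $p>\max\{1,d/2\}$. Thus their
counterexample changes sign as often as the lattice permits, while their theorem
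allows no sign change at all. This suggests two questions.
\begin{description}
\item[(1)] Are frequent sign changes the only obstruction to removing the
remainder in \eqref{eps}?
\item[(2)] Harnack's inequality says that a positive solution cannot decay too
fast. Is there such an inequality for solutions of arbitrary sign, with a
constant that depends only on the size of the zero set?
\end{description}

To answer the first question, write $Z_t=\{x:u(t,x)=0\}$ for the nodal set at time
$t$, and $\Hd$ for the Hausdorff measure. For $0<r\le\sqrt{t_0}$ define the
\emph{nodal density}
\begin{equation}\label{dens}
D(u;t_0,r)=\sup_{x\in\R^d}\bigg(\frac1{r^2}\int_{t_0-r^2}^{t_0}
\Big[\frac{\Hd(Z_s\cap B_{2r}(x))}{r^d}\Big]^2\dd s\bigg)^{1/2}.
\end{equation}
It is an inverse length, and it vanishes for positive solutions. We say that a real
function $g$ is \emph{$\Lambda$-analytic}, where $\Lambda\ge1$, if
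$|\partial_x^\alpha g|\le\Lambda^{|\alpha|+1}|\alpha|!$ for every multi-index
$\alpha$.

\begin{theorem}\label{thm-lat}
\begin{description}
\item[(i)] Let $V$ be $\Lambda$-analytic in $\R^d$. There is $C=C(d,\Lambda)$ with
the following property. If $u$ is a real solution of \eqref{heat},
$0<r\le\min\{1,\sqrt{t_0}\}$ and
\[
N\ge C\big(D(u;t_0,r)+1/r\big),
\]
then for all $t\ge t_0$
\begin{equation}\label{obs}
\tfrac12\|u(t)\|^2\le N^{-d}\sum_{n\in\Z^d}|u(t,n/N)|^2\le2\|u(t)\|^2 .
\end{equation}
Each point $n/N$ may be replaced by an arbitrary point of $n/N+[0,1/N]^d$. When
$V=0$, the restriction $r\le1$ is not needed.
\item[(ii)] Let $V=0$, $0<r\le\sqrt{t_0}$ and $N\ge1/r$. There is a nonzero real
solution of \eqref{heat} with $D(u;t_0,r)\le C(d)N$ and $u(t_0,n/N)=0$ for all
$n\in\Z^d$.
\end{description}
\end{theorem}

We make two comments. First, \eqref{obs} is \eqref{eps} with $\varepsilon=0$, and
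nothing is assumed about the frequencies of $u$ or the size of $u_0$. The nodal
density plays the part of the bandwidth in Shannon's theorem, and by (ii) it
determines the sampling rate up to a constant when $D$ is large compared with
$1/r$. Second, the criterion is sufficient, and sharp for the classes
$\{D\le D_0\}$, but it is not necessary for an individual solution. It does not
contain the results of \cite{WZZ}, which allow rough potentials and coarse
lattices for data of one sign.

Theorem \ref{thm-lat} is deduced from the answer to the second question, which is
our main result. It is local and applies to operators
\[
P=\partial_t-\sum_{i,j}a_{ij}(t,x)\partial_i\partial_j-\sum_i b_i(t,x)\partial_i-V(t,x)
\]
with smooth real coefficients, under the following assumption.
\begin{description}
\item[(H)] The matrix $a=(a_{ij})$ is symmetric, $a\xi\cdot\xi\ge\Lambda^{-1}|\xi|^2$,
and $a_{ij}$, $b_i$, $V$ are $\Lambda$-analytic in $x$ for each $t$.
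\end{description}

\begin{theorem}\label{thm-har}
Let $0<\tau\le1$, let $P$ satisfy {\rm(H)} in $(-2\tau,0]\times B_2$, and let $u$ be
a real solution of $Pu=0$ there. Put $A(t)=\Hd(Z_t\cap B_2)$ and assume that
$A\in L^2(-2\tau,0)$. Then, with $C=C(d,\Lambda)$,
\begin{equation}\label{har}
\sup_{B_1}|u(-\tau,\cdot)|\le
\exp\bigg\{C\Big(\frac1\tau+\int_{-2\tau}^0A(t)^2\dd t\Big)\bigg\}
\sup_{B_{1/2}}|u(0,\cdot)| .
\end{equation}
\end{theorem}

No growth, doubling or boundary condition is imposed. If $u$ has no zeros,
\eqref{har} is a weak form of the classical Harnack inequality. Both terms in the
exponent are of optimal order, already for the heat equation (Remark
\ref{rem-sharp}). Our proof depends on analyticity in $x$, and we do not know
whether \eqref{har} holds for the rough potentials of \cite{WZZ}.

Read backwards, \eqref{har} bounds the nodal volume from below in terms of the
decay of $u$. The estimates that we know for parabolic equations go the other
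way: they bound the nodal set from above
\cite{Ang,Lin,HL,HJ,ABG,HKM}. Lower bounds have been studied for elliptic
equations, and two of them are special cases of \eqref{har}. For
$u=e^{-\lambda t}\varphi(x)$ and $\tau=1$ it gives $\lambda\le C(1+A^2)$. This is the
lower bound of Donnelly and Fefferman \cite{DF} for eigenfunctions of analytic
metrics, which Logunov \cite{Log} extended to smooth metrics. For $u$ independent
of $t$ and $\tau=1/(1+A)$ it gives
\[
\log\big(\sup\nolimits_{B_1}|u|\big/\sup\nolimits_{B_{1/2}}|u|\big)\le C(1+A).
\]
For harmonic functions, Logunov, Priya and Sartori \cite{LPS} proved such a bound
with an arbitrarily small loss in the power of $A$, and the linear bound was
recently obtained by Z. Wang \cite{ZW}. We claim no novelty for these stationary
statements, and we do not use them.

The proof follows the evolution of a local average of $\log|u|$. Its time
derivative is essentially an average of $\Delta u/u$. We show that such an average
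can be very negative only if there are many \emph{real} zeros, however many complex
zeros there may be (Lemmas \ref{lem-1d} and \ref{lem-md}). We then touch $|u|$ from
above by an exponential barrier that violates the Li--Yau inequality \cite{LY}.
Near the contact point, and in a suitable moving frame, a small nodal set would
force $|u|$ to cross the barrier. The use of complex extension, Jensen's formula
and restriction to lines goes back to \cite{DF}. The contact point plays the role
of the balls of stable growth in \cite{LPS}.

Section 2 contains the proofs of Theorems \ref{thm-har} and \ref{thm-lat}.
Section 3 draws consequences for null controllability and stabilization.

\section{Proofs of main results}

Below, $C$ and $c$ are positive constants that depend only on $d$ and $\Lambda$
unless we say otherwise. Solutions of $Pu=0$ are real and smooth. Functions such as
$A(t)$ are Borel measurable, being measures of slices of a relatively closed set.
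Assumption (H) is preserved by the change of variables
$(t,x)=(t_1+w^2t',x_1+wx')$ with $0<w\le1$. We fix $0\le\eta\in C_c^\infty(B_1)$
with $\int\eta=1$.

\begin{lemma}\label{lem-1d}
Let $F$ be holomorphic in $\{z\in\mathbb C:|z|<8\}$, with $|F|\le1$ and
$\max_{[-1,1]}|F|\ge e^{-\Gamma}$ for some $\Gamma\ge1$. Then
\begin{equation}\label{log1}
\int_{-1}^1\big|\log|F|\big|^3\dd s\le C\Gamma^3 .
\end{equation}
If $F$ has no real zero, then $\Theta:=\int_{-1}^1|\im(F'/F)|\dd s\le C\Gamma$, and
for all $0\le\chi\in C_c^2(-1,1)$
\begin{equation}\label{key1}
\re\int\chi\,\frac{F''}{F}\dd s\ge-C\|\chi\|_{C^2}\,\Gamma\,(1+\Theta).
\end{equation}
\end{lemma}

\begin{proof}
Pick $s_*\in[-1,1]$ with $|F(s_*)|\ge e^{-\Gamma}$. Let $z_1,\dots,z_m$ be the zeros of
$F$ in $\{|z|\le3\}$, with multiplicity. Jensen's formula in $\{|z-s_*|<7\}$ gives
$m\le\Gamma/\log(7/4)\le2\Gamma$. The quotient $F/\prod(z-z_j)$ has modulus at most
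$1$ by the maximum principle, and at least $e^{-\Gamma}4^{-m}\ge e^{-4\Gamma}$ at $s_*$.
In $\{|z|<3\}$ it equals $e^\phi$ with $\phi$ holomorphic. Harnack's inequality for
$-\re\phi\ge0$ and Cauchy's estimates yield
\begin{equation}\label{fac}
F=e^\phi\prod_{j=1}^m(z-z_j),\qquad
|\re\phi|+|\phi'|+|\phi''|\le C\Gamma\ \text{ on }[-1,1].
\end{equation}
Now \eqref{log1} follows from the triangle inequality in $L^3(-1,1)$.

For the rest, let $\|\chi\|_{C^2}\le1$, and let $H$ be the Hilbert transform, with
multiplier $-i\operatorname{sgn}\xi$. We use a form of Cotlar's identity. For real
$\alpha,\beta\in L^1(\R)\cap L^2(\R)$,
\[
\int\chi\,(H\alpha\,H\beta-\alpha\beta)
=-\frac1{4\pi^2}\iint\widehat\chi(-\xi-\zeta)
(1+\operatorname{sgn}\xi\operatorname{sgn}\zeta)\,
\widehat\alpha(\xi)\widehat\beta(\zeta)\dd\xi\dd\zeta .
\]
Only $\xi$ and $\zeta$ of the same sign contribute, and
$\int|\xi||\widehat\chi(\xi)|\dd\xi\le C$. Hence
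\begin{equation}\label{cot}
\Big|\int\chi\,(H\alpha\,H\beta-\alpha\beta)\Big|\le C\|\alpha\|_{L^1}\|\beta\|_{L^1}.
\end{equation}

Put $g=F'/F=\phi'+\sum_j(s-z_j)^{-1}$, and define on $\R$
\[
\nu(s)=\sum_j\frac{|\im z_j|}{|s-z_j|^2},\qquad \mu=|\im g|\,\mathbf 1_{[-1,1]} .
\]
Since no $z_j$ is real, $\|\nu\|_{L^1}=\pi m$, and on $[-1,1]$ we have
\[
\re g=H\nu+\re\phi',\qquad \mu\le\nu+C\Gamma .
\]
In particular $\Theta=\|\mu\|_{L^1}\le C\Gamma$. By \eqref{cot},
\begin{align*}
\int\chi\,H\nu\,H\mu&\ge\int\chi\nu\mu-C\Gamma\Theta\ge\int\chi\mu^2-C\Gamma\Theta,\\
\int\chi\,(H\mu)^2&\le\int\chi\mu^2+C\Gamma\Theta .
\end{align*}
By \eqref{fac}, $\chi\re\phi'$ has norm at most $C\Gamma$ in $W^{1,2}(\R)$, so its Hilbert
transform is bounded by $C\Gamma$. Thus
\[
\Big|\int\chi\,(\re\phi')\,H\mu\Big|=\Big|\int H(\chi\re\phi')\,\mu\Big|\le C\Gamma\Theta .
\]
On $[-1,1]$ we have the pointwise inequality
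\[
\re(g^2)=(\re g)^2-\mu^2\ge2(\re g)H\mu-(H\mu)^2-\mu^2 .
\]
Multiply it by $\chi$, integrate, and insert the three estimates above. The terms
$\int\chi\mu^2$ cancel, and we obtain $\re\int\chi g^2\ge-C\Gamma\Theta$. Finally,
$F''/F=g^2+g'$, and $\re\int\chi g'=\int\chi''\log|F|\ge-C\Gamma$ by \eqref{log1}. This
gives \eqref{key1}.
\end{proof}

\begin{lemma}\label{lem-md}
Let $f$ be holomorphic in $\{z\in\mathbb C^d:|z|<25\}$ and real at real points, with
$|f|\le1$ and $\max_{\overline B_1}|f|\ge e^{-\Gamma}$ for some $\Gamma\ge1$. Then
\begin{equation}\label{logd}
\int_{B_2}\big|\log|f|\big|^3\dd x\le C\Gamma^3 .
\end{equation}
Let $\tilde a$ be a real symmetric matrix field on $B_1$ with
$\tilde a\ge\Lambda_1^{-1}I$ and $\|\tilde a\|_{C^2}\le\Lambda_1$. For $0<\varepsilon\le1$
put
\[
I_\varepsilon=\re\int\eta\,\frac{\sum\tilde a_{ij}\partial_i\partial_jf}{f+i\varepsilon}\dd x,
\qquad S=\Hd(\{f=0\}\cap B_2).
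\]
Then, with $C=C(d,\Lambda_1)$,
\begin{equation}\label{keyd}
I_\varepsilon\ge-C\Gamma^2,\qquad
\liminf_{\varepsilon\to0}I_\varepsilon\ge-C\big(\Gamma+\Gamma^{3/2}S^{1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
Pick $x_*\in\overline B_1$ with $|f(x_*)|\ge e^{-\Gamma}$. Apply \eqref{log1} to
$z\mapsto f(x_*+3ze)$ for each unit vector $e\in\R^d$, and integrate in polar
coordinates around $x_*$. This proves \eqref{logd}.

The matrix $\tilde a(x)$ is the covariance of a Gaussian measure. Writing this fact
in polar coordinates gives
\[
\tilde a=\int_{\mathbb S^{d-1}}\omega\;e\otimes e\dd e,\qquad
\omega(x,e)=c_d(\det\tilde a)^{-1/2}(\tilde a^{-1}e\cdot e)^{-(d+2)/2}.
\]
The weight $\omega$ is positive, and bounded in $C^2$ as a function of $x$. Let
$\ell=(e,y)$ range over the pairs with $e\in\mathbb S^{d-1}$, $y\in e^\perp$, $|y|<1$,
equipped with the measure $\mathrm d\ell=\mathrm dy\dd e$. (If $d=1$, these are counting
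measures.) Set
\[
f_\ell(s)=f(y+se),\qquad F_\ell=\tfrac12(f_\ell+i\varepsilon),\qquad
\chi_\ell(s)=\eta(y+se)\,\omega(y+se,e).
\]
By Fubini's theorem,
\[
I_\varepsilon=\int\Big(\re\int\chi_\ell\,\frac{F_\ell''}{F_\ell}\dd s\Big)\dd\ell .
\]
Let $\Gamma_\ell=2+\frac12\int_{-1}^1|\log|f_\ell||\dd s$. Then
$\int\Gamma_\ell^3\dd\ell\le C\Gamma^3$ by \eqref{logd}. In particular
$f_\ell\not\equiv0$ for almost every $\ell$. The function $F_\ell$ has no real zero,
$|F_\ell|\le1$, and $\max_{[-1,1]}|F_\ell|\ge e^{-\Gamma_\ell}$. Lemma \ref{lem-1d} gives
\[
I_\varepsilon\ge-C\int\Gamma_\ell(1+\Theta_{\ell,\varepsilon})\dd\ell,\qquad
\Theta_{\ell,\varepsilon}=\int_{-1}^1\frac{\varepsilon|f_\ell'|}{f_\ell^2+\varepsilon^2}\dd s
\le C\Gamma_\ell .
\]
The first inequality in \eqref{keyd} follows.

The number $\Theta_{\ell,\varepsilon}$ is the total variation of
$\arctan(f_\ell/\varepsilon)$. Let $m_\ell$ be the number of distinct zeros of $f_\ell$ in
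$[-1,1]$. Split $[-1,1]$ into finitely many intervals on which $f_\ell$ is monotone and
has no interior zero. As $\varepsilon\to0$, the contribution of an interval tends to
$\pi/2$ if one of its ends is a zero, and to $0$ otherwise. Therefore
\[
\lim_{\varepsilon\to0}\Theta_{\ell,\varepsilon}\le\min\{\pi m_\ell,C\Gamma_\ell\}
\le C(m_\ell\Gamma_\ell)^{1/2}.
\]
Since the projection onto $e^\perp$ is $1$-Lipschitz, $\int m_\ell\dd y\le S$ for each
$e$; see \cite[2.10.11]{Fed}. Dominated convergence and the Cauchy--Schwarz inequality
now give
\[
\lim_{\varepsilon\to0}\int\Gamma_\ell\Theta_{\ell,\varepsilon}\dd\ell
\le C\Big(\int\Gamma_\ell^3\dd\ell\Big)^{1/2}\Big(\int m_\ell\dd\ell\Big)^{1/2}
\le C\Gamma^{3/2}S^{1/2}.
\]
This proves the second inequality in \eqref{keyd}.
\end{proof}

The next lemma says that the radius of analyticity does not shrink with the length
of the time interval. Estimates of this type are known, see \cite{EMZ}. We give a
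proof of the local form that we need, by the method of nested domains of Morrey and
Nirenberg \cite{MN}.

\begin{lemma}\label{lem-an}
There is $r_0=r_0(d,\Lambda)\in(0,1/50]$ with the following property. Let
$0<\theta\le1$, let $P$ satisfy {\rm(H)}, and let $Pu=0$ and $|u|\le M$ in
$[-\theta,0]\times\overline B_1$. Then $u(0,\cdot)$ has a holomorphic extension to
$\{z\in\mathbb C^d:|z|<25r_0\}$, bounded by $CMe^{1/\theta}$.
\end{lemma}

\begin{proof}
Fix an integer $k\ge0$. Put $J=k+d+2$, $\delta=(3J+1/\theta)^{-1}$ and
\[
Q_j=(-\theta+j\delta^2,0)\times B_{1-j\delta},\qquad 0\le j\le J .
\]
Then $Q_J\supset(-\theta/2,0)\times B_{2/3}$. Write $\|\cdot\|_j$ for the norm of
$L^2(Q_j)$. The standard interior energy estimates, which need only that $a$ is
Lipschitz in $x$, give for smooth $v$
\begin{equation}\label{int}
\delta\|\nabla v\|_{j+1}+\delta^2\|\nabla^2v\|_{j+1}+\delta^2\|\partial_tv\|_{j+1}
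\le C\big(\delta^2\|Pv\|_j+\|v\|_j\big).
\end{equation}
Let $M_j=\delta^j\max_{|\alpha|=j}\|\partial_x^\alpha u\|_j$. Then $M_0\le CM\theta^{1/2}$ and
$M_1\le CM_0$. For $1\le j\le J-1$ and $|\alpha|=j-1$, take $v=\partial_x^\alpha u$ and expand
$Pv$ by Leibniz's rule. The terms in which $l\ge1$ derivatives fall on the
coefficients contain derivatives of $u$ of orders $j+1-l$, $j-l$ and $j-1-l$. Their
total weight is at most $C\binom{j-1}{l}l!\,\Lambda^l\le C(j\Lambda)^l$. Since $j\delta\le1$,
\eqref{int} yields
\[
M_{j+1}+\delta^{j+1}\max_{|\alpha|=j-1}\|\partial_t\partial_x^\alpha u\|_{j+1}
\le C\sum_{l=1}^{j+1}\Lambda^lM_{j+1-l}.
\]
By induction, the left side is at most $C_0^{j+1}M_0$ for some $C_0=C_0(d,\Lambda)$.
Sobolev's inequality, with $d$ derivatives in $x$ and one in $t$, gives for
$|\alpha|=k$
\[
\sup_{B_{1/2}}|\partial_x^\alpha u(0,\cdot)|\le C\theta^{-1/2}(C_0/\delta)^JM_0
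\le CM\,C_0^J\,J!\,e^{3J+1/\theta}\le Me^{1/\theta}C^{k+1}k! .
\]
Here we used $\delta^{-J}\le J!\,e^{1/\delta}$. Hence $u(0,\cdot)$ is analytic in $B_{1/2}$, and
its Taylor series at the origin provides the extension.
\end{proof}

A positive function of the form $e^{p\cdot x+qt}$ solves the heat equation only if
$q=|p|^2$. We next show that a solution with a small nodal set cannot stay for long
below such an exponential, after touching it, when $q$ is much smaller than this.

\begin{lemma}\label{lem-touch}
For each $\gamma\in(0,1]$ there are $K,R,C_*\ge1$ and $\varepsilon_0\in(0,1)$, depending only
on $d,\Lambda,\gamma$, with the following property. Let $k\ge1/\varepsilon_0$,
$0\le T\le K/k$, and let $p\in\R^d$, $q\in\R$ satisfy
\begin{equation}\label{pq}
|p|\le k,\qquad|q|\le k^2,\qquad\Lambda^{-1}|p|^2-q\ge\gamma k^2 .
\end{equation}
In $\mathcal R=[-1/k,T]\times\overline B_R$, let $P$ satisfy {\rm(H)} and
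$|\nabla_xa_{ij}|\le\varepsilon_0$, and let $Pu=0$. Assume that
\begin{equation}\label{hyp}
|u(0,0)|=1,\qquad|u|\le e^{k+p\cdot x+qt}\ \text{ in }\mathcal R,\qquad
\int_0^T\Hd(Z_t\cap B_R)\dd t\le\varepsilon_0 .
\end{equation}
Then $T<K/k$, and $|u(T,x)|\ge e^{-C_*k+p\cdot x+qT}$ for some $x\in B_R$.
\end{lemma}

\begin{proof}
We take $R=2d\Lambda K+2$, with $K$ to be fixed below independently of $R$. Let $X(t)$
solve
\[
X'=-2a(t,X)p,\qquad X(0)=0 .
\]
Since $|X'|\le2d\Lambda k$, we have $\overline B_1(X(t))\subset B_R$ for $0\le t\le T$. On
$[t-1/k,t]\times\overline B_1(X(t))$ we have $|u|\le e^{3k+p\cdot X(t)+qt}$. Apply Lemma
\ref{lem-an} there with $\theta=1/k$. We find $C_1=C_1(d,\Lambda)\ge1$ such that, for each
$t\in[0,T]$, the function
\[
f(t,y)=e^{-C_1k-p\cdot x-qt}u(t,x),\qquad x=X(t)+r_0y,
\]
is holomorphic and bounded by $1$ in $\{|y|<25\}$. A direct computation shows that
\[
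\partial_tf=\sum\tilde a_{ij}\partial_i\partial_jf+\tilde b\cdot\nabla f+\tilde Vf
\]
in the variable $y$, where, with the coefficients of $P$ evaluated at $(t,x)$,
\[
\tilde a=r_0^{-2}a,\qquad
\tilde b=r_0^{-1}\big(2[a-a(t,X(t))]p+b\big),\qquad
\tilde V=ap\cdot p+b\cdot p+V-q .
\]
If $\varepsilon_0$ is small, then for $|y|\le1$
\begin{equation}\label{coef}
|\tilde b|+|\nabla_y\tilde b|\le C\varepsilon_0k,\qquad\tilde V\ge\gamma k^2/2 .
\end{equation}

Consider
\[
E(t)=\int\eta(y)\log|f(t,y)|\dd y\le\log\max_{\overline B_1}|f(t,\cdot)|\le0 .
\]
Since $|f(0,0)|=e^{-C_1k}$, \eqref{logd} gives $E(0)\ge-C_2k$ with
$C_2=C_2(d,\Lambda)\ge C_1$. We now fix
\[
\Gamma=(C_2+2)k,\qquad K=4(C_2+2)/\gamma .
\]
Let $t_*$ be the largest time in $[0,T]$ such that
$\max_{\overline B_1}|f(t,\cdot)|\ge e^{-\Gamma}$ for all $t\in[0,t_*]$. For these $t$ and
$0<\varepsilon\le1$,
\begin{multline*}
\frac{\mathrm d}{\mathrm dt}\int\eta\log|f+i\varepsilon|\dd y
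=I_\varepsilon(t)-\int\operatorname{div}(\eta\tilde b)\log|f+i\varepsilon|\dd y
+\int\eta\tilde V\frac{f^2}{f^2+\varepsilon^2}\dd y,
\end{multline*}
with $I_\varepsilon$ as in Lemma \ref{lem-md}. By \eqref{logd} and \eqref{coef}, the second
term on the right has modulus at most $C\varepsilon_0k\Gamma$. The third is nonnegative, and
its limit as $\varepsilon\to0$ is at least $\gamma k^2/2$, because $f(t,\cdot)\ne0$ almost
everywhere. Integrate over $(0,t_*)$ and let $\varepsilon\to0$. The first bound in
\eqref{keyd} allows us to use Fatou's lemma, and the second then gives
\begin{multline*}
E(t_*)-E(0)\ge\Big(\frac{\gamma k^2}2-C\varepsilon_0k\Gamma-C\Gamma\Big)t_*
-C\Gamma^{3/2}\int_0^{t_*}\Hd(Z_t\cap B_R)^{1/2}\dd t .
\end{multline*}
The last integral is at most $(K\varepsilon_0/k)^{1/2}$ by \eqref{hyp}. Recall that
$\Gamma\le Ck$ and $1\le\varepsilon_0k$. So, if $\varepsilon_0$ is small enough,
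\begin{equation}\label{grow}
E(t_*)\ge-(C_2+1)k+\gamma k^2t_*/4 .
\end{equation}
In particular $\max_{\overline B_1}|f(t_*,\cdot)|\ge e^{-(C_2+1)k}>e^{-\Gamma}$. By continuity this
forces $t_*=T$, and it gives the desired lower bound with $C_*=C_2+1$. Since
$E(T)\le0$, \eqref{grow} also gives $T\le4(C_2+1)/(\gamma k)<K/k$.
\end{proof}

\begin{proposition}\label{prop-step}
There is $c_1=c_1(d,\Lambda)\in(0,1)$ with the following property. Let
$0<\tau\le c_1$, let $P$ satisfy {\rm(H)} and $Pu=0$ in $(-2\tau,0]\times B_2$, and assume
\begin{equation}\label{small}
\tau^{1/2}\int_{-2\tau}^0A(t)^{3/2}\dd t\le c_1,\qquad A(t)=\Hd(Z_t\cap B_2).
\end{equation}
Then $\sup_{B_1}|u(-\tau,\cdot)|\le e^{C/\tau}\sup_{B_{1/2}}|u(0,\cdot)|$.
\end{proposition}

\begin{proof}
\emph{Step 1. The barrier.} We use the time variable $s=t/\tau$. Let
\[
\varrho=\tfrac14-2s-|x|^2,\qquad\sigma=s+\tfrac32,\qquad
\Omega=\{(s,x):s\le0,\ \varrho>0,\ \sigma>0\}.
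\]
The closure of $\Omega$ is a compact subset of $(-2,0]\times B_2$, and the section of
$\Omega$ at $s=0$ is $B_{1/2}$. With $m=6d+3$ and a large constant $L\ge1$, define
\begin{gather*}
\psi=L\varrho^{-m}+L^2\sigma^{-m},\\
U=mL\varrho^{-m-1},\qquad W=mL^2\sigma^{-m-1},\qquad\kappa=4(U^2+W)^{1/2}.
\end{gather*}
Then $\nabla_x\psi=2Ux$ and $\partial_s\psi=2U-W$. We claim that $L$ and $\gamma\in(0,1]$ can be
chosen, depending only on $d$ and $\Lambda$, so that in $\Omega$
\begin{equation}\label{bar}
|\nabla_x\psi|\le\kappa,\qquad|\partial_s\psi|\le\kappa^2,\qquad
\Lambda^{-1}|\nabla_x\psi|^2-\partial_s\psi\ge\gamma\kappa^2 .
\end{equation}
Since $\varrho<4$, we have $U\ge8\Lambda$ for large $L$, and the first two inequalities
follow. The left side of the third equals $4\Lambda^{-1}|x|^2U^2-2U+W$. If
$|x|^2\ge1/8$, this is at least $U^2/(4\Lambda)+W$. Otherwise $\varrho\ge1/8$, so that
$U\le8^{m+1}mL$, while $W\ge2^{-m-1}mL^2$. In that case $U^2\le C(d)W$, and $2U\le W/2$ for
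large $L$. This proves \eqref{bar}. From now on $L$ and $\gamma$ are fixed, and
$K,R,C_*,\varepsilon_0$ are the constants of Lemma \ref{lem-touch}.

Let $\delta=\min\{\varrho,\sigma,1\}$. From the definitions, and since $(m+1)/2=3d+2\le m$,
\begin{equation}\label{del}
\kappa\ge\delta^{-(3d+2)},\qquad\delta\kappa\le C\psi .
\end{equation}

\emph{Step 2. Rescaling at the contact point.} Put
\[
M=\sup_{(s,x)\in\Omega}|u(\tau s,x)|\,e^{-\psi(s,x)/\tau}.
\]
We have $\psi\le C$ on $\{-1\}\times B_1\subset\Omega$. It therefore suffices to prove that
\begin{equation}\label{goal}
M\le\sup_{B_{1/2}}|u(0,\cdot)| .
\end{equation}
Assume $M>0$. Since $\psi\to\infty$ as $\delta\to0$, the supremum is attained at some
$(s_1,x_1)\in\Omega$. In the rest of the proof, $\delta$, $\kappa$ and $\psi_1$ denote the values
of $\delta$, $\kappa$ and $\psi$ at this point. For a small $\beta>0$, set
\begin{gather*}
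w=\beta\delta,\qquad k=\frac{w\kappa}\tau,\qquad
T=\min\Big\{\frac Kk,\frac{\tau|s_1|}{w^2}\Big\},\\
p=\frac w\tau\nabla_x\psi(s_1,x_1),\qquad q=\frac{w^2}{\tau^2}\partial_s\psi(s_1,x_1).
\end{gather*}
Then \eqref{pq} follows from \eqref{bar}. Change variables by $t=\tau s_1+w^2t'$ and
$x=x_1+wx'$. The cylinder $\mathcal R=[-1/k,T]\times\overline B_R$ in the variables $(t',x')$
corresponds to a cylinder $\mathcal R'$ in the variables $(s,x)$, on which
\[
s\le0,\qquad|s-s_1|\le Kw/\kappa\le Kw,\qquad|x-x_1|\le Rw .
\]
If $\beta$ is small, $\varrho$ and $\sigma$ stay within a factor $2$ of their values at
$(s_1,x_1)$ on $\mathcal R'$. Hence $\mathcal R'\subset\Omega$, and on $\mathcal R'$
\[
\psi\ge c\psi_1,\qquad|\nabla_x^2\psi|+|\nabla_x\partial_s\psi|\le C\kappa/\delta,\qquad
|\partial_s^2\psi|\le C\kappa^2/\delta .
\]
Taylor's formula gives, on $\mathcal R'$,
\begin{equation}\label{tay}
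\Big|\frac{\psi-\psi_1}\tau-p\cdot x'-qt'\Big|\le\frac{C\kappa w^2}{\tau\delta}=C\beta k\le k,
\end{equation}
if $\beta$ is small. By \eqref{del} we also have $\tau k=\beta\delta\kappa\le C\beta\psi_1$. We fix
$\beta=\beta(d,\Lambda)$ so small that, in addition,
\begin{equation}\label{dom}
(C_*+1)k\le\psi/\tau\ \text{ on }\mathcal R',
\end{equation}
and the rescaled coefficients satisfy $|\nabla_{x'}a_{ij}|\le\varepsilon_0$.

\emph{Step 3. Conclusion.} Let $v(t',x')=u(t,x)/(Me^{\psi_1/\tau})$. Then $|v(0,0)|=1$. The
definition of $M$ and \eqref{tay} give $|v|\le e^{k+p\cdot x'+qt'}$ in $\mathcal R$. By
\eqref{del}, $k\ge\beta/\tau\ge\beta/c_1$, which exceeds $1/\varepsilon_0$ if $c_1$ is small. The
interval $0\le t'\le T$ corresponds to a $t$-interval $I$ of length at most $Kw\tau/\kappa$.
H\"older's inequality, \eqref{small} and \eqref{del} give
\begin{align*}
\int_0^T\Hd(\{v(t',\cdot)=0\}\cap B_R)\dd t'
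&\le w^{-d-1}\int_IA\dd t
\le w^{-d-1}\Big(\frac{Kw\tau}\kappa\Big)^{1/3}\Big(\frac{c_1}{\tau^{1/2}}\Big)^{2/3}\\
&=\Big(\frac{Kc_1^2}{w^{3d+2}\kappa}\Big)^{1/3}
\le\big(Kc_1^2\beta^{-3d-2}\big)^{1/3}.
\end{align*}
This is at most $\varepsilon_0$ if $c_1$ is small, so Lemma \ref{lem-touch} applies to $v$. It
gives $T<K/k$, which means that $t'=T$ corresponds to $t=0$. Together with \eqref{tay}
and \eqref{dom}, it also gives a point $(0,x_2)\in\mathcal R'\subset\Omega$ with
\[
|u(0,x_2)|\ge M\exp\big(\psi(0,x_2)/\tau-(C_*+1)k\big)\ge M .
\]
Since $x_2\in B_{1/2}$, this proves \eqref{goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-har}}]
Extend $A$ by zero outside $(-2\tau,0]$, and let $\bar h=c_1\tau/2$. For $t\in(-\tau,0]$, let
$h(t)$ be the largest $h\in(0,\bar h]$ such that
\[
h^{1/2}\int_{t-2h}^tA^{3/2}\le c_1 .
\]
Since $A^{3/2}$ is integrable, $h(t)$ is bounded below by a positive constant. By
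Proposition \ref{prop-step},
\begin{equation}\label{chain}
\sup_{B_1}|u(t-h,\cdot)|\le e^{C/h}\sup_{B_{1/2}}|u(t,\cdot)|\qquad\text{for all }0<h\le h(t).
\end{equation}
Put $t_0=0$, $h_j=h(t_j)$ and $t_{j+1}=t_j-h_j/2$. Stop at the first index $J$ for which
$t_J-h_J\le-\tau$. Then $1\le J<\infty$ and $h_{J-1}/2<t_J+\tau\le h_J$. Use \eqref{chain} for the
$J$ steps from $t_0$ to $t_J$, and once more from $t_J$ to $-\tau$. This yields
\[
\sup_{B_1}|u(-\tau,\cdot)|\le\exp\Big(C\sum_{j<J}h_j^{-1}\Big)\sup_{B_{1/2}}|u(0,\cdot)| .
\]
There are at most $2\tau/\bar h$ indices $j<J$ with $h_j=\bar h$, and they contribute at most
$C/\tau$ to the sum. For every other index, the mean of $A^{3/2}$ over $(t_j-2h_j,t_j)$
equals $\frac12c_1h_j^{-3/2}$. Let $\mathcal M$ be the uncentered Hardy--Littlewood maximal
operator. Then $h_j^{-2}\le C(\mathcal MA^{3/2})^{4/3}$ on $(t_{j+1},t_j)$. These intervals are
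disjoint and have length $h_j/2$, and $\mathcal M$ is bounded on $L^{4/3}(\R)$. So the
remaining indices contribute at most
\[
C\int_\R(\mathcal MA^{3/2})^{4/3}\dd t\le C\int_{-2\tau}^0A^2\dd t .
\]
This proves \eqref{har}.
\end{proof}

\begin{remark}\label{rem-sharp}
Let $P=\partial_t-\Delta$. For $u=e^{-k^2t}\sin kx_1$ with $k\ge\pi$, the ratio of the two
suprema in \eqref{har} is $e^{k^2\tau}$, and $\int_{-2\tau}^0A^2\le Ck^2\tau$. For
$u=e^{kx_1+k^2t}$ with $k=1/(4\tau)$, the ratio is $e^{1/(16\tau)}$, and $A=0$. So both terms in
the exponent have the right order.
\end{remark}

\begin{proof}[\textbf{Proof of (i) of Theorem \ref{thm-lat}}]
If $V=0$, a parabolic dilation reduces any $r$ to $r=1$. So we assume $r\le1$, and
$D=D(u;t_0,r)<\infty$; in particular $u\neq0$. Let $h=r^2/4$. Rescale around $(t_0,x)$ by
the factor $r$ and apply Theorem \ref{thm-har} with $\tau=1/2$. For every $x\in\R^d$,
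\begin{equation}\label{pt}
|u(t_0-2h,x)|\le e^{C(1+r^2D^2)}\sup_{B_{r/2}(x)}|u(t_0,\cdot)| .
\end{equation}
Let $G_t$ be the Gauss kernel. The maximum principle gives
$|u(t_0)|\le e^{\Lambda}G_h*|u(t_0-h)|$. Also $G_h(x+y)\le CG_{2h}(x)$ when $|y|\le r/2$. Hence the
supremum in \eqref{pt} is at most $C\,(G_{2h}*|u(t_0-h)|)(x)$, and
\begin{equation}\label{back}
\|u(t_0-2h)\|\le e^{C(1+r^2D^2)}\|u(t_0-h)\| .
\end{equation}

The operator $\mathcal L=\Lambda+1-\Delta-V$ is self-adjoint and $\mathcal L\ge1$. Let
$v(t)=e^{-t\mathcal L}u_0=e^{-(\Lambda+1)t}u(t)$. By the spectral theorem, $\log\|v(t)\|$ is convex in
$t$. So \eqref{back} implies, for all $t\ge t_0$,
\[
\|v(t-h)\|\le e^{\Gamma}\|v(t)\|,\qquad\Gamma=C(1+r^2D^2)\ge1 .
\]
Let $\omega$ be the spectral measure of $\mathcal L$ associated with $v(t)/\|v(t)\|$. The last
inequality says that $\int e^{2h\lambda}\dd\omega(\lambda)\le e^{2\Gamma}$. By Jensen's inequality,
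$\int e^{h\lambda/\Gamma}\dd\omega(\lambda)\le e$. Therefore
\[
\|\mathcal L^du(t)\|\le C(\Gamma/h)^d\|u(t)\| .
\]
Elliptic regularity bounds the $H^{2d}$ norm of $u(t)$ by $C\|\mathcal L^du(t)\|$. Since
$(\Gamma/h)^{1/2}\le C(D+1/r)$, interpolation gives
\begin{equation}\label{bern}
\|\nabla^ju(t)\|\le C(D+1/r)^j\|u(t)\|,\qquad1\le j\le d .
\end{equation}

Let $x_n$ be any point of the cube $Q_n=n/N+[0,1/N]^d$. The Sobolev and Poincar\'e
inequalities on the unit cube give, after scaling,
\[
\|u(t,\cdot)-u(t,x_n)\|_{L^2(Q_n)}\le C\sum_{j=1}^dN^{-j}\|\nabla^ju(t)\|_{L^2(Q_n)} .
\]
Take $\ell^2$ norms in $n$ and use \eqref{bern}. If $N\ge C(D+1/r)$ with $C$ large, then
\[
\bigg|\,\|u(t)\|-\Big(N^{-d}\sum_n|u(t,x_n)|^2\Big)^{1/2}\bigg|\le\tfrac14\|u(t)\|,
\]
and \eqref{obs} follows.
\end{proof}

\begin{proof}[\textbf{Proof of (ii) of Theorem \ref{thm-lat}}]
We use a variant of the example in \cite{WZZ}. With $\lambda=2\pi Nt_0$, let
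\[
u(t,x)=\im G_{t+t_0}(x-2i\lambda e_1)
=G_{t+t_0}(x)\,e^{\lambda^2/(t+t_0)}\sin\frac{\lambda x_1}{t+t_0}.
\]
This is a nonzero real solution of \eqref{heat} with $V=0$. At $t=t_0$ the last factor is
$\sin(\pi Nx_1)$, which vanishes on $\Z^d/N$. For $0<t\le t_0$, the set $Z_t$ consists of
parallel hyperplanes at mutual distance at least $1/(2N)$. A ball of radius $2r$ meets at
most $8rN+1\le9rN$ of them. Hence $D(u;t_0,r)\le C(d)N$.
\end{proof}

\begin{remark}
Inequality \eqref{back} needs \eqref{pt} only on a measurable set that carries half of
$\int|u(t_0-r^2/2,x)|^2\dd x$. So Theorem \ref{thm-lat}(i) remains true if the supremum in
\eqref{dens} is taken over any such set.
\end{remark}

\begin{remark}
When $d\ge2$, the hypothesis cannot be moved to the single time $t=0$. Approximate the
initial value of the solution in (ii) by a finite combination of point masses in
$H^{-d}(\R^d)$. Spread each mass uniformly over a tiny ball, and use a tiny positive
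Gaussian outside these balls. The new datum changes sign only across spheres of
arbitrarily small total area. At time $t_0$ its solution is arbitrarily close to $u(t_0)$ in
$H^d(\R^d)$, and so it violates \eqref{obs}.
\end{remark}

\section{Applications to controllability}

A constraint of positivity on the state obstructs controllability of the heat
equation; see \cite{LTZ}. In this section we show that a bound on the nodal volume is
an obstruction too. Because Theorem \ref{thm-har} is local, the nature of the
control plays no role. It may be distributed, act on the boundary, or be
concentrated at lattice points as in \cite{WZZ}.

Let $y$ be a real controlled state, or the difference between a controlled state and a
target trajectory. Consider a ball that stays away from the actuators, and normalize
it to be $B_2$. Thus we assume that
\begin{equation}\label{ctrl}
Py=0\quad\text{in }(0,T)\times B_2,
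\end{equation}
where $P$ satisfies (H) and $0<T\le\infty$. Put $A(t)=\Hd(\{x\in B_2:y(t,x)=0\})$.

\begin{theorem}\label{thm-ctrl}
Let $y$ be a real solution of \eqref{ctrl}, with $P$ satisfying {\rm(H)}.
\begin{description}
\item[(i)] Let $T<\infty$, and assume that $\sup_{B_{1/2}}|y(t,\cdot)|\to0$ as $t\to T$. Then
\[
\int_{T-\varepsilon}^TA(t)^2\dd t=\infty\qquad\text{for every }\varepsilon\in(0,T).
\]
\item[(ii)] Let $T=\infty$, and assume that $\sup_{B_{1/2}}|y(t,\cdot)|\le Me^{-\mu t}$ for all
$t\ge1$, with $M,\mu>0$. Then, with $c,C>0$ depending only on $d$ and $\Lambda$,
\[
\liminf_{t\to\infty}\frac1t\int_1^tA(s)^2\dd s\ge c\mu-C .
\]
\end{description}
\end{theorem}

\begin{remark}
In other words, stabilization at a large rate $\mu$ forces nodal volume of order at
least $\sqrt\mu$, in quadratic mean over time, in each fixed ball free of actuators. The
solution $e^{-\mu t}\sin(\sqrt\mu\,x_1)$ of the heat equation shows that this order cannot be
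improved.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{thm-ctrl}}]
(i) Suppose that the integral is finite for some $\varepsilon$, which we may take in $(0,1)$.
Fix $t_1\in(T-\varepsilon/2,T)$. Apply Theorem \ref{thm-har} with final time $t\in(t_1,T)$ and
$\tau=t-t_1$, and let $t\to T$. The exponential factor stays bounded, so $y(t_1,\cdot)=0$ in
$B_1$. Hence $A=\infty$ on $(T-\varepsilon/2,T)$, a contradiction.

(ii) We may assume that $A^2$ is integrable on every interval $(1,t)$. Then there is
$t_1\ge2$ with $M_1:=\sup_{B_1}|y(t_1,\cdot)|>0$. For $t\ge t_1+1$, divide $[t_1,t]$ into
intervals of equal length $\tau\in[1/2,1]$, and apply Theorem \ref{thm-har} to each of them.
The time windows that occur lie in $(1,t]$, and each point belongs to at most two of
them. Therefore
\[
\log M_1\le C\Big(t+\int_1^tA(s)^2\dd s\Big)+\log M-\mu t .
\]
Divide by $t$ and let $t\to\infty$.
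\end{proof}

\end{document}
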